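\documentclass{amsart}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{\tens{A}}\def\tG{\tens{G}}\def\tH{\tens{H}}\def\tM{\tens{M}}
\def\tP{\tens{P}}\def\tQ{\tens{Q}}\def\tR{\tens{R}}\def\tU{\tens{U}}
\def\tV{\tens{V}}\def\tW{\tens{W}}\def\tX{\tens{X}}\def\tY{\tens{Y}}\def\tZ{\tens{Z}}
\def\bcirc{\mathrm{bcirc}}

\begin{document}

\title{Near-optimal Kaczmarz methods for t-product linear systems with any number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interlaced Kaczmarz methods solve a factorized linear system at a speed set by the conditioning of the individual factors, which can be far better than that of their product. They apply only to factors of certain shapes. We determine when any algorithm can achieve such a saving, and how large it can be. For a product of $d$ matrices or t-product tensors of arbitrary shapes, and any Tikhonov parameter, we assign an explicit number $N_j$ to each factor. An accelerated Kaczmarz method reaches relative error $\eps$ using $O(dN_j)$ products with the $j$th factor, times a logarithm, for all $j$ at once. Conversely, if the $j$th factor may have condition number at least $18$, every randomized algorithm needs $\Omega(N_j\log(1/\eps))$ products with it, even when all the other factors are known. For $d$ factors of condition number $\kappa$, the largest $N_j$ is $\kappa$ for an exact solve, $\kappa^{\lceil d/2\rceil}$ for the worst regularization parameter, and $\kappa^d$ for least squares.
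\end{abstract}
\maketitle

\section{Introduction}

Many large linear systems are never assembled. Their operator is a composition of simpler ones, such as blurs, masks and changes of basis, and a solver applies these one at a time. We study such systems for third-order tensors under the t-product, which includes matrices as the case of one frontal slice. We are given factors $\tU_j\in\R^{n_{j-1}\times n_j\times p}$, data $\tY\in\R^{n_0\times l\times p}$ and a parameter $\alpha\in[0,1]$. The task is to approximate the least-norm minimizer $\tX^\ddagger$ of
\begin{equation}\label{eq:problem}
\|\tA\tX-\tY\|_F^2+\alpha^2\|\tX\|_F^2,\qquad \tA=\tU_1\tU_2\cdots\tU_d .
\end{equation}

For $d=2$ and $\alpha=0$, Ma, Needell and Ramdas~\cite{MNR} and Castillo et al.~\cite{Cas} alternate Kaczmarz steps on $\tU_1\tZ=\tY$ and $\tU_2\tX=\tZ$. The resulting rate depends on each factor separately. The analysis needs the outer problem to have a unique solution and the inner system to be consistent. The remaining cases are posed as future work in~\cite{MNR}, and the method fails on them in the experiments of~\cite{Cas}.

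This leaves a basic question. \emph{When is access to the factors better than access to their product, and by how much?} We answer it for every number of factors, every pattern of shapes and every $\alpha$.

\subsection{Notation and Definitions}

The t-product~\cite{KM} is $\tU\tZ=\mathrm{fold}(\bcirc(\tU)\,\mathrm{unfold}(\tZ))$. Here $\bcirc(\tU)$ is the block-circulant matrix generated by the frontal slices of $\tU$, and $\mathrm{unfold}$ stacks frontal slices. The map $\tZ\mapsto\tU\tZ$ is linear, its adjoint is multiplication by the transpose $\tU^*$, and its operator norm is $\|\tU\|=\|\bcirc(\tU)\|$. Numerical subscripts label different tensors, while $\tM_{\tau::}$ is the block of row slices of $\tM$ indexed by $\tau$. In proofs we treat tensors as vectors with the Frobenius norm and use plain letters. Logarithms are natural and arithmetic is exact.

\begin{definition}\label{def:admissible}
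Fix $\kappa_j\ge1$ and $s_j,t_j\in\{0,1/\kappa_j\}$ for $1\le j\le d$. The factors are \emph{admissible} if
\[
\|\tU_j\|\le1,\qquad \|\tU_j\tZ\|_F\ge s_j\|\tZ\|_F,\qquad \|\tU_j^*\tW\|_F\ge t_j\|\tW\|_F
\]
for all $j$, $\tZ$ and $\tW$. We call the $j$th factor \emph{square} if $s_j,t_j>0$, \emph{tall} if only $s_j>0$, and \emph{wide} if only $t_j>0$.
\end{definition}

The choice $s_j=t_j=0$ allows an arbitrary factor of norm at most one.

\begin{definition}\label{def:cost}
A \emph{product with $\tU_j$} is one evaluation of $\tU_j\tZ$ or $\tU_j^*\tW$ on a tensor with $l$ lateral slices. An algorithm knows $\tY$, $\alpha$ and the numbers in Definition~\ref{def:admissible}. It may choose its products adaptively and at random, and may compute freely between them. It is \emph{$\eps$-accurate} if its output satisfies $\E\|\widehat{\tX}-\tX^\ddagger\|_F^2\le\eps^2\|\tX^\ddagger\|_F^2$ on every admissible input.
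\end{definition}

We write $K=\kappa_1\cdots\kappa_d$ and
\[
\ell_j=s_1\cdots s_j,\qquad r_j=t_j\cdots t_d,\qquad \ell_0=r_{d+1}=1,\qquad \sigma=\max_{0\le i\le d}\ell_ir_{i+1}\in\{0,1/K\}.
\]

\begin{fact}\label{fact:sigma}
The nonzero singular values of $\bcirc(\tA)$ are at least $\sigma$.
\end{fact}

Indeed, if $\sigma=\ell_ir_{i+1}>0$, write $A=BC$ with $B=U_1\cdots U_i$. Then $B$ is bounded below by $\ell_i$, and $C$ is bounded below by $r_{i+1}$ on $(\ker C)^\perp=(\ker A)^\perp$.

\subsection{Related Work}

The randomized Kaczmarz method~\cite{SV} projects the iterate onto the solution set of one sampled equation. Ma and Molitor~\cite{MM} extended it to the t-product.

\subsubsection{Methods for Factorized Systems}
The interlaced methods of~\cite{MNR} were extended to sparse solutions in~\cite{Du}, and to tensors and blocks in~\cite{Cas}. These works treat two factors of restricted shapes and prove upper bounds only.

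\subsubsection{Augmented and Accelerated Methods}
Scaling the augmented system of a least-squares problem to improve its conditioning goes back to Bj\"orck~\cite{Bj}. Kaczmarz methods for the augmented Tikhonov system of a single matrix appear in~\cite{IZ,HNR}. Accelerated Kaczmarz methods are due to~\cite{LS,LW}, and the sampling rule we use comes from~\cite{AQRY,NS}. Lemma~\ref{lem:acc} below is a block form of their result, included for completeness. The new part of our algorithm is the system to which this iteration is applied.

\subsubsection{Lower Bounds}
For one matrix of condition number $\kappa$, randomized algorithms need $\Omega(\kappa\log(1/\eps))$ products. This is a recent theorem of Derezi\'nski, Epperly and Meyer~\cite{DEM}, with a simpler proof by Shamir~\cite{Sh}, and it corresponds to $d=1$ here. Our lower bound uses the classical idea of a chain that is uncovered one link at a time~\cite{NY}. It hides the chain by random rotations, in the spirit of~\cite{Chewi,Sh}.

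\subsubsection{Methods with Several Oracles}
The closest results count calls to two or three oracles in convex optimization, with lower bounds for algorithms that obey a linear-span restriction. Products of two condition numbers arise under affine constraints~\cite{SCKR}, and products of three under coupled constraints~\cite{Yar}. Additive bounds arise for bilinear saddle-point problems~\cite{KB}. These are counterparts of the two-factor entries in Table~\ref{tab:two} and of the case of three tall factors. Extended Krylov methods~\cite{DK} gain a square root by using both a matrix and its inverse, which anticipates the square root in our upper bound for square factors. We know of no earlier result that determines the cost of each factor of a general product.

\subsection{Contributions}

The following numbers govern the problem.

\begin{definition}\label{def:N}
Let $\beta=\max\{\alpha,\sigma\}$, and assume $\beta>0$. With division by zero read as $+\infty$, set
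\begin{equation}\label{eq:N}
N_j=\min\Big\{\frac1\beta,\ \frac1{\ell_j},\ \frac1{r_j},\ \frac{\beta}{\ell_jr_j}\Big\},\qquad 1\le j\le d .
\end{equation}
For $0\le j\le d$, set $a_j=\max\{\ell_j,\beta\}$, $b_j=\max\{1,r_{j+1}/\beta\}$ and $\chi_j=1/(a_jb_j)$.

If $\alpha=\beta$, let $i=d$. Otherwise choose $i$ with $\ell_ir_{i+1}=\beta$. Put $\omega_i=\omega=\alpha^2/\beta^2$, and $\omega_j=1$ for $j\ne i$.
\end{definition}

The sequence $a_j$ is nonincreasing and $b_j$ is nondecreasing. Directly from the definitions,
\begin{equation}\label{eq:weights}
a_0=b_0=1,\qquad a_d=1/b_d=\beta,\qquad N_j=\frac1{a_jb_{j-1}}\ge\max\{\chi_{j-1},\chi_j\}.
\end{equation}

Our method keeps two unknowns $\tZ_j,\tW_j\in\R^{n_j\times l\times p}$ for each $0\le j\le d$. They are coupled by the \emph{balanced system}
\begin{equation}\label{eq:balanced}
\begin{aligned}
\chi_{j-1}\tZ_{j-1}-N_j\,\tU_j\tZ_j&=0 &&(1\le j\le d), &\qquad \tZ_d+\tW_d&=0,\\
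\omega_j\chi_j\tW_j-N_j\,\tU_j^*\tW_{j-1}&=\tH_j &&(1\le j\le d), & \omega_0\tW_0-\tZ_0&=\tH_0,
\end{aligned}
\end{equation}
where $\tH_i=-a_i^{-1}\tU_i^*\cdots\tU_1^*\tY$ and all other $\tH_j$ vanish. We abbreviate this square t-product system as $\tM\tV=\tH$. Each of its row slices involves at most one row or column slice of one factor.

Partition the row slices of each of the $2d+2$ equations into blocks $\tau$, in any way. Put $L_\tau=2N_j$ if the equation contains $\tU_j$, and $L_\tau=2$ otherwise. Then $\|\tM_{\tau::}\|\le L_\tau$ by~\eqref{eq:weights}.

\begin{algorithm}
\caption{Factorized Balanced Accelerated Kaczmarz (FacBAK)}\label{alg}
\begin{algorithmic}[1]
\Procedure{FacBAK}{$\tU_1,\dots,\tU_d,\tY,\alpha,\eps$}
\State $\mu=\frac1{14(d+1)}$,\quad $\Lambda=\sum_\tau L_\tau$,\quad $\gamma=\mu/\Lambda$,\quad $\Gamma=\log\frac{40(d+1)}{\beta^2\eps}$
\State Form $\tH$, and set $\tP=\tQ=0$.
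\For{$t=1,\dots,\lceil2\Gamma/\gamma\rceil$}
\State $\tR=(\tP+\gamma\tQ)/(1+\gamma)$
\State Sample $\tau$ with probability $L_\tau/\Lambda$.
\State $\tG=\tM_{\tau::}^*(\tM_{\tau::}\tR-\tH_{\tau::})$
\State $\tP=\tR-\tG/L_\tau^2$
\State $\tQ=(1-\gamma)\tQ+\gamma\tR-\tG/(\mu L_\tau)$
\EndFor
\State \Return $\beta^{-1}$ times the $\tZ_d$-component of $\tP$
\EndProcedure
\end{algorithmic}
\end{algorithm}

FacBAK interlaces steps on all the factors and visits the blocks of $\tU_j$ at a frequency proportional to $N_j$. Our main result says that these are the right frequencies.

\begin{theorem}\label{thm:main}
Fix $l,p\ge1$ and $0<\eps\le1/3$, and let $N_j$ be as in Definition~\ref{def:N}.
\begin{enumerate}
\item\label{it:upper} FacBAK is $\eps$-accurate. Each block that involves $\tU_j$ is sampled at most $84(d+1)N_j\Gamma$ times in expectation. In particular, with one block per equation, the expected number of products with $\tU_j$ is at most
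\[
1+336\,(d+1)\,N_j\log\frac{40(d+1)}{\beta^2\eps}\qquad\text{for every } j .
\]
\item\label{it:lower} Suppose $\kappa_j\ge18$. There are dimensions $n_0,\dots,n_d$ in which every $\eps$-accurate algorithm makes, on some admissible input, at least
\[
\frac{N_j}{192}\log\frac1{3\eps}-\frac14
\]
products with $\tU_j$ in expectation. This holds even if all the other factors are given explicitly.
\end{enumerate}
\end{theorem}

\begin{remark}
As $\eps\to0$ the two bounds differ by a factor $O(d)$, while $N_j$ can be exponential in $d$. Up to this factor there is no trade-off between the factors: unlimited work on the others does not reduce the work needed on $\tU_j$.
\end{remark}

\begin{remark}
A Krylov method applied to $\tA$ has the worst-case cost $1/\beta$, times a logarithm, for every factor. The other three terms in~\eqref{eq:N} therefore measure the entire benefit of having the factorization.
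\end{remark}

\begin{remark}
Any smaller upper bound on $\|\tM_{\tau::}\|$ may be used as $L_\tau$, and then $\tau$ is sampled at most $42(d+1)L_\tau\Gamma$ times in expectation. For a single matrix row with $L_\tau$ equal to its norm, line~8 is the usual Kaczmarz projection.
\end{remark}

\subsection{Organization of the paper}
Section~\ref{sec:upper} proves part~\eqref{it:upper} of Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves part~\eqref{it:lower}. Section~\ref{sec:examples} works out the consequences for two factors, for many factors and for deblurring.

\section{Convergence Analysis}\label{sec:upper}

Given any value of the unknown $\tV$, put $z_j=\tZ_j/a_j$ and $w_j=\tW_j/b_j$, and define
\begin{equation}\label{eq:fg}
\begin{aligned}
f_{j-1}&=z_{j-1}-U_jz_j &&(1\le j\le d), &\qquad f_d&=z_d+w_d/\beta^2,\\
g_j&=\omega_jw_j-U_j^*w_{j-1} &&(1\le j\le d), & g_0&=\omega_0w_0-z_0 .
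\end{aligned}
\end{equation}
By~\eqref{eq:weights}, the components of $\tM\tV$ are $f_j/b_j$ and $g_j/a_j$ for $0\le j\le d$.

\subsection{Fundamental Lemmas}

The first lemma is the reason for the weights. It bounds the inverse of the balanced system independently of the condition numbers and of $\alpha$.

\begin{lemma}\label{lem:stable}
For admissible factors, $\|\tM\tV\|_F\ge\mu\|\tV\|_F$ for all $\tV$, where $\mu=1/(14(d+1))$.
\end{lemma}

\begin{proof}
Scale $\tV\neq0$ so that $\max_j\max\{a_j\|z_j\|,b_j\|w_j\|\}=1$. Put
\[
\delta=\sum_{k=0}^d\Big(\frac{\|f_k\|}{b_k}+\frac{\|g_k\|}{a_k}\Big),\qquad P=\|z_0\|,\qquad Q=\frac{\|w_d\|}\beta .
\]
We have $\|\tV\|_F\le\sqrt{2d+2}$ and $\delta\le\sqrt{2d+2}\,\|\tM\tV\|_F$, so it suffices to show $\delta>1/7$.

\emph{Step 1: the two ends control the interior.} Since $\ell_kr_{k+1}\le\beta\le1$,
\begin{equation}\label{eq:compat}
\max\{\ell_k,\beta\}\le1/b_k,\qquad \max\{1,r_{k+1}/\beta\}\le1/a_k .
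\end{equation}
Admissibility and~\eqref{eq:fg} give
\begin{align*}
s_j\|z_j\|&\le\|z_{j-1}\|+\|f_{j-1}\|, & \|z_{j-1}\|&\le\|z_j\|+\|f_{j-1}\|,\\
t_j\|w_{j-1}\|&\le\|w_j\|+\|g_j\|, & \omega_j\|w_j\|&\le\|w_{j-1}\|+\|g_j\|.
\end{align*}
At the ends, $\beta\|z_d\|\le Q+\beta\|f_d\|$ and $\omega_0\|w_0\|\le P+\|g_0\|$. Iterating these inequalities and applying~\eqref{eq:compat}, we obtain
\begin{align}
\ell_j\|z_j\|&\le P+\sum_{k<j}\ell_k\|f_k\|\le P+\delta,\label{eq:zleft}\\
\beta\|z_j\|&\le Q+\sum_{k\ge j}\beta\|f_k\|\le Q+\delta,\notag\\
\frac{r_{j+1}}\beta\|w_j\|&\le Q+\sum_{k>j}\frac{r_{k+1}}\beta\|g_k\|\le Q+\delta,\label{eq:wright}\\
\|w_j\|&\le P+\sum_{k\le j}\|g_k\|\le P+\delta\qquad\text{if $\omega=1$ or $j<i$.}\notag
\end{align}
If $\omega<1$ and $j\ge i$, then $\beta=\ell_ir_{i+1}\le r_{j+1}$. In that case $b_j=r_{j+1}/\beta$, and~\eqref{eq:wright} already bounds $b_j\|w_j\|$. Hence in all cases
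\begin{equation}\label{eq:ends}
1\le\max\{P,Q\}+\delta .
\end{equation}

\emph{Step 2: the residual controls the two ends.} Let $e_j=\langle z_j,w_j\rangle$. From~\eqref{eq:fg},
\[
\omega_0e_0=P^2+\langle z_0,g_0\rangle,\qquad
\omega_je_j=e_{j-1}+\langle z_j,g_j\rangle-\langle w_{j-1},f_{j-1}\rangle,\qquad
e_d=-Q^2+\langle w_d,f_d\rangle .
\]
Summing on each side of the index $i$ gives
\[
\omega e_i=P^2+\sum_{k\le i}\langle z_k,g_k\rangle-\sum_{k<i}\langle w_k,f_k\rangle,\qquad
-Q^2=e_i+\sum_{k>i}\langle z_k,g_k\rangle-\sum_{k\ge i}\langle w_k,f_k\rangle .
\]
By our normalization, the absolute values of the terms in these four sums add up to at most $\delta$. Therefore
\[
P^2+\omega Q^2\le\delta,\qquad Q^2\le|e_i|+\delta .
\]
If $\omega=1$, then $\max\{P,Q\}^2\le\delta$. If $\omega<1$, then $\ell_ir_{i+1}=\beta$, and~\eqref{eq:zleft} gives
\[
|e_i|\le\big(\ell_i\|z_i\|\big)\big(b_i\|w_i\|\big)\le P+\delta\le\sqrt\delta+\delta .
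\]
In both cases $\max\{P,Q\}^2\le\sqrt\delta+2\delta$. For $\delta\le1/7$ this is less than $(6/7)^2$, which contradicts~\eqref{eq:ends}.
\end{proof}

The second lemma identifies the solution of the balanced system.

\begin{lemma}\label{lem:solution}
System~\eqref{eq:balanced} has a unique solution $\tV^\ddagger$. Its $\tZ_d$-component is $\beta\tX^\ddagger$, and $\|\tV^\ddagger\|_F\le2\|\tX^\ddagger\|_F/(\mu\beta)$.
\end{lemma}

\begin{proof}
The system is square, so Lemma~\ref{lem:stable} gives existence and uniqueness. Let $B=U_1\cdots U_i$, $C=U_{i+1}\cdots U_d$ and $x=z_d$. At the solution, $g_i=-B^*y$ and all the other quantities in~\eqref{eq:fg} vanish. Thus
\[
z_0=Ax,\qquad \omega w_i=B^*(Ax-y),\qquad C^*w_i=w_d=-\beta^2x .
\]
It follows that $(A^*A+\alpha^2)x=A^*y$, which identifies $x$ when $\alpha>0$. If $\alpha=0$, then $B$ is injective, so $x\in\operatorname{range}C^*=\operatorname{range}A^*$, and $x$ is the least-norm minimizer.

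Next, $\|A^*y\|\le2\|x\|$ and $\|A^*y\|\ge r_{i+1}\|B^*y\|$. Both choices of $i$ satisfy $a_ir_{i+1}\ge\beta$. Hence $\|\tH\|_F=\|B^*y\|/a_i\le2\|x\|/\beta$, and Lemma~\ref{lem:stable} completes the proof.
\end{proof}

\subsection{Accelerated block Kaczmarz}

\begin{lemma}\label{lem:acc}
After $t$ iterations of Algorithm~\ref{alg}, $\E\|\tP-\tV^\ddagger\|_F^2\le2(1-\gamma)^t\|\tV^\ddagger\|_F^2$.
\end{lemma}

\begin{proof}
Let $u,v,h$ be the errors of $\tP,\tQ,\tR$ after line~5, and let $u^+,v^+$ be the errors after the update. Define
\[
|v|^2=\mu^2\langle v,(M^*M)^{-1}v\rangle\le\|v\|^2,\qquad \bar v=(1-\gamma)v+\gamma h .
\]
The step is $G=M_\tau^*M_\tau h$. Since $\|M_\tau\|\le L_\tau$,
\[
\|u^+\|^2\le\|h\|^2-\|M_\tau h\|^2/L_\tau^2 .
\]
Since $M$ is invertible, $M_\tau(M^*M)^{-1}M_\tau^*=I$. Also $\E[G/L_\tau]=M^*Mh/\Lambda$, where $\E$ now averages over $\tau$ only. Therefore
\[
\E|v^+|^2=|\bar v|^2-2\gamma\langle\bar v,h\rangle+\E\big[\|M_\tau h\|^2/L_\tau^2\big].
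\]
Convexity gives $|\bar v|^2\le(1-\gamma)|v|^2+\gamma\|h\|^2$, and line~5 gives $\gamma\bar v=h-(1-\gamma)u$. Adding the two displays,
\[
\E\big[\|u^+\|^2+|v^+|^2\big]\le(1-\gamma)\big(|v|^2+2\langle u,h\rangle-\|h\|^2\big)\le(1-\gamma)\big(\|u\|^2+|v|^2\big).
\]
The initial value of $\|u\|^2+|v|^2$ is at most $2\|\tV^\ddagger\|_F^2$.
\end{proof}

\subsection{FacBAK}

\begin{proof}[Proof of Theorem~\ref{thm:main}\eqref{it:upper}]
By Lemmas~\ref{lem:solution} and~\ref{lem:acc},
\[
\E\|\widehat{\tX}-\tX^\ddagger\|_F^2\le\frac{8e^{-2\Gamma}}{\mu^2\beta^4}\|\tX^\ddagger\|_F^2\le\eps^2\|\tX^\ddagger\|_F^2 .
\]
There are at most $3\Gamma/\gamma$ iterations. So the block $\tau$ is sampled at most $3\Gamma L_\tau/\mu=42(d+1)L_\tau\Gamma$ times in expectation. With one block per equation, two blocks involve $\tU_j$, and each sample costs two products. Forming $\tH$ costs at most one more.
\end{proof}

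\section{Lower Bounds}\label{sec:lower}

We arrange the coordinates in levels $0,1,2,\dots$, so that only $\tU_j$ connects consecutive levels. The data lie on level $0$, and the solution decays geometrically over about $N_j$ levels. Random rotations then prevent an algorithm from advancing more than one level per product.

\subsection{Hard factors}

Fix $j$, and write $\kappa=\kappa_j\ge18$ and $N=N_j$. The factors will be built from a contraction $S$ on a real Hilbert space.

\begin{lemma}\label{lem:hard}
There are block matrices $U_1,\dots,U_d$, each with at most two block rows and two block columns, with the following properties.
\begin{enumerate}
\item The blocks of $U_j$ are fixed linear combinations of $I$ and $S$. The blocks of the other factors are fixed multiples of $I$. The factors are admissible for every contraction $S$.
\item Let $A(z)=A_0+zA_1$ be their product when $S$ is the scalar $z$. There are $\rho\in(0,1)$ and a vector $v\ne0$ such that
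\[
\log(1/\rho)\le48/N,\qquad \big(A(\rho)^TA(1/\rho)+\alpha^2I\big)v=0,\qquad v\in\operatorname{range}A(\rho)^T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=(I-S)/4$. Then $\|D\|\le1/2$ and $\langle Dx,x\rangle\ge0$, so $\|(D+t)^{-1}\|\le1/t$ for $t>0$. Put $c=3/\kappa\le1/6$ and
\[
F=\begin{pmatrix}D&-c\\ c&D+2c\end{pmatrix}=(D+c)I+cJ,\qquad J=\begin{pmatrix}-1&-1\\1&1\end{pmatrix}.
\]
Here $J^2=0$ and $\|J\|=2$. Thus $F^{-1}=(D+c)^{-1}I-c(D+c)^{-2}J$, and
\[
\|F\|\le\tfrac12+3c\le1,\qquad \|F^{-1}\|\le3/c=\kappa .
\]

Let $\lambda=\kappa\ell_j$ and $\eta=\kappa r_j$, both in $[0,1]$. Start with $U_j=F$, and choose the factors on its left as follows.
\begin{itemize}
\item If $\lambda>0$, take $U_k=\operatorname{diag}(1,s_k)$ for $k<j$. Their product is $\operatorname{diag}(1,\lambda)$.
\item If $\lambda=0$, choose $k\le j$ with $s_k=0$. Take $U_k=(1\ \ 0)$ if $k<j$, and delete the second block row of $U_j$ if $k=j$. The other factors on the left are identities.
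\end{itemize}
Choose the factors on the right in the same way, using $\eta$, $t_k$ and columns. Deleting a block row preserves the lower bound for $U_j^*$, and deleting a block column preserves the lower bound for $U_j$. So all the factors are admissible. Their product is
\begin{equation}\label{eq:A}
\begin{pmatrix}D&-\eta c\\ \lambda c&\lambda\eta(D+2c)\end{pmatrix},
\end{equation}
with the second row deleted if $\lambda=0$ and the second column deleted if $\eta=0$. By~\eqref{eq:N},
\begin{equation}\label{eq:small}
\lambda c\le3/N,\qquad \eta c\le3/N,\qquad \alpha\le1/N,\qquad \lambda\eta c^2\le9\beta/N .
\end{equation}

We parametrize $\rho\in(0,1)$ by $\nu=(1-\rho)^2/(16\rho)\in(0,\infty)$. Then $\log(1/\rho)\le\rho^{-1/2}-\rho^{1/2}=4\sqrt\nu$, so we need $0<\nu\le144/N^2$. We will use the identity
\begin{equation}\label{eq:id}
\Big(\frac{1-\rho}4+t\Big)\Big(\frac{1-1/\rho}4+t\Big)=t^2-(1+4t)\nu .
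\end{equation}

\emph{Case 1: $\lambda\eta=0$.} Now $A(z)$ is a single column or a single row. Take
\[
\nu=\alpha^2+\lambda^2c^2+\eta^2c^2\le10/N^2 .
\]
This is positive, because $\lambda=\eta=0$ forces $\sigma=0$ and hence $\alpha=\beta>0$. By~\eqref{eq:id}, we may take $v=1$ for a column and $v=A(\rho)^T$ for a row.

\emph{Case 2: $\lambda\eta>0$ and $N\le4\kappa$.} In this case we use simpler factors: $U_j=D+1/\kappa$, and identities elsewhere. By~\eqref{eq:id}, we may take $v=1$ and $\nu=(\kappa^{-2}+\alpha^2)/(1+4/\kappa)\le17/N^2$.

\emph{Case 3: $\lambda\eta>0$ and $N>4\kappa$.} Here $\sigma=\kappa\ell_jr_j$ and $\beta\ge N\ell_jr_j>\sigma$, so $\alpha=\beta>0$. The determinant of~\eqref{eq:A} is $\lambda\eta(D+c)^2$. By~\eqref{eq:id}, the determinant of $A(\rho)^TA(1/\rho)+\alpha^2I$ equals
\[
\Delta(\nu)=\lambda^2\eta^2\big(c^2-(1+4c)\nu\big)^2+\alpha^2\Big(-\nu+\lambda^2c^2+\eta^2c^2+\lambda^2\eta^2\big(4c^2-(1+8c)\nu\big)\Big)+\alpha^4 .
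\]
We have $\Delta(0)>0$. Let $\nu_1=144/N^2$. Then $\nu_1<c^2$, so $|c^2-(1+4c)\nu_1|\le c^2$. Now~\eqref{eq:small} gives
\[
\Delta(\nu_1)\le\frac{\alpha^2}{N^2}\,(81-144+9+9+36+1)<0 .
\]
So $\Delta$ has a root in $(0,\nu_1)$. Let $v$ be a corresponding null vector. It lies in the range of $A(\rho)^T$ because $\alpha>0$.
\end{proof}

We now take $S$ to be a shift between levels.

\begin{lemma}\label{lem:tail}
Let $T\ge0$ be an integer. There are $L>T$ and data $y$ supported on level $0$ with the following property. If $S$ is the shift $(Sx)_k=x_{k-1}$ on levels $0,\dots,L$, with $x_{-1}=0$, then the solution $x^{(L)}$ of~\eqref{eq:problem} is nonzero and
\[
\sum_{k>T}\|x^{(L)}_k\|^2\ge\tfrac12\rho^{2(T+1)}\|x^{(L)}\|^2 .
\]
\end{lemma}

\begin{proof}
First take $L=\infty$, so that the operators act on square-summable sequences. Then
\[
(Ax)_k=A_0x_k+A_1x_{k-1},\qquad (A^*e)_k=A_0^Te_k+A_1^Te_{k+1}.
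\]
Put $x_k=\rho^kv$, $e_k=-\rho^kA(1/\rho)v$ and $y=Ax+e$. Then $y_k=0$ for $k\ge1$, and $A^*(y-Ax)=A^*e=\alpha^2x$. Writing $v=A(\rho)^Tw$, we also have $x=A^*(\rho^kw)_{k\ge0}$. So $x$ is the least-norm minimizer. The levels above $T$ carry exactly a fraction $\rho^{2(T+1)}$ of $\|x\|^2$.

It remains to show $x^{(L)}\to x$. The function $\varphi(t)=1/(\max\{t,\sigma^2\}+\alpha^2)$ is continuous on $[0,1]$. By Fact~\ref{fact:sigma}, whose proof applies in any Hilbert space, the solution is $\varphi(A^*A)A^*y$ for every $L\le\infty$. If $q$ is a polynomial, then $q(A^*A)A^*y$ is the same for all $L>\deg q$. Uniform approximation of $\varphi$ by polynomials gives the convergence.
\end{proof}

\subsection{Hiding the levels}

Let $O_1,\dots,O_{L+1}$ be independent Haar-distributed orthogonal $R\times R$ matrices. Fix a unit vector $h_0$, and put $h_k=O_kh_{k-1}$. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

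\begin{lemma}\label{lem:hide}
Consider a randomized algorithm that works in rounds. In each round it uses the earlier answers to choose vectors to be multiplied by any of the $O_k$ and $O_k^T$, and then receives all the results. Suppose it submits at most $q<R$ vectors in total to each pair $O_k,O_k^T$. Let $V_k$ be the span of the vectors submitted to $O_{k+1}$ in the first $k$ rounds. Then
\[
\E\|\Pi_{V_k}h_k\|\le k\sqrt{q/(R-q)},\qquad 0\le k\le L .
\]
\end{lemma}

\begin{proof}
Fix the algorithm's random seed. Add to round $k$ the query $h_{k-1}$ to $O_k$, whose answer the algorithm ignores. Let $\mathcal F_k$ be the record of the first $k$ rounds. Let $E_k$ be the span of $V_k$ and of the answers returned by $O_{k+1}^T$ in those rounds. Then $E_0=\{0\}$ and $\dim E_k\le q$. The recorded equations that involve $O_{k+1}$ specify exactly its restriction to $E_k$.

Condition on $\mathcal F_{k-1}$. Each query is a function of earlier answers, so this amounts to conditioning on finitely many linear equations, each involving one matrix. The matrices therefore remain independent, and each is uniform subject to its own equations. Hence
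\[
h_k=O_k\Pi_{E_{k-1}}h_{k-1}+u,
\]
where $\|u\|\le1$ and $u$ is rotation invariant in $(O_kE_{k-1})^\perp$. In particular, $\E[uu^T\mid\mathcal F_{k-1}]\preceq I/(R-q)$.

The space $E_k$ is determined by $\mathcal F_{k-1}$ and $O_{k+1}$, so it is conditionally independent of $u$. Therefore
\[
\E\|\Pi_{E_k}h_k\|\le\E\|\Pi_{E_{k-1}}h_{k-1}\|+\sqrt{q/(R-q)} .
\]
The claim follows by induction, since $V_k\subseteq E_k$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}\eqref{it:lower}]
Take $\rho$ from Lemma~\ref{lem:hard}, and let $T\ge-1$ be the largest integer with $\rho^{T+1}\ge3\eps$. Then
\[
T+2>\frac{N}{48}\log\frac1{3\eps}.
\]
So it suffices to show that the expected number of products is at least $(T+1)/4$. We may assume $T\ge0$.

Take $L$, $y$ and $x^{(L)}$ from Lemma~\ref{lem:tail}. Replace each scalar coordinate by a vector in $\R^R$, the shift by $(Sx)_k=O_kx_{k-1}$, and the data by $y_0\otimes h_0$ on level $0$. The factors remain admissible, and only $U_j$ is random. The new instance is conjugate to $R$ copies of the old operator by the orthogonal map that acts as $O_k\cdots O_1$ on level $k$. Its solution is therefore
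\[
x_k^\ddagger=x_k^{(L)}\otimes h_k .
\]
To obtain tensors, use these matrices as first frontal slices and set the other slices to zero. Put the data in the first column of the first frontal slice of $\tY$, with zeros elsewhere.

One product with $\tU_j$ can be simulated by one round of Lemma~\ref{lem:hide}, with at most $2lp$ vectors for each $O_k$. Run the given algorithm, but stop it and output zero if it requests more than $T$ products. Let $\hat x$ be the first column of the first frontal slice of the output. On level $k$ it consists of at most two vectors in $\R^R$. Submit them to $O_{k+1}$ in round $T+1$. For $k>T$ they then lie in $V_k$, so
\[
\|\hat x_k-x_k^\ddagger\|^2\ge\|x_k^{(L)}\|^2\big(1-\|\Pi_{V_k}h_k\|^2\big).
\]

Apply Lemma~\ref{lem:hide} with $q=2lp(T+1)$, followed by Markov's inequality and a union bound. For $R$ large enough in terms of $L$ and $q$, with probability at least $3/4$ we have $\|\Pi_{V_k}h_k\|^2\le1/2$ for all $k\le L$. On that event,
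\[
\|\hat x-x^\ddagger\|^2\ge\tfrac14\rho^{2(T+1)}\|x^\ddagger\|^2\ge\tfrac94\eps^2\|x^\ddagger\|^2 .
\]
Suppose the original algorithm made at most $T$ products with probability at least $3/4$. It would then have this error with probability at least $1/2$. Its mean squared relative error would be at least $9\eps^2/8$, a contradiction. So it makes at least $T+1$ products with probability greater than $1/4$. The bound thus holds on average over the $O_k$, and hence for some choice of them.
\end{proof}

\begin{remark}\label{rem:blocks}
The bound extends to block access. Take the direct sum of $m$ independent hard instances, built for accuracy $\sqrt2\eps$, and let the summands be the blocks. An $\eps$-accurate algorithm has mean squared relative error at most $2\eps^2$ on at least half of the summands. The proof above applies to each of these. So $\Omega(mN_j\log(1/\eps))$ block products are needed as $\eps\to0$, which matches the count per block in Theorem~\ref{thm:main}\eqref{it:upper} up to $O(d)$.
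\end{remark}

\begin{remark}\label{rem:zero}
The assumption $\beta>0$ is necessary. If $\beta=0$, the first $j$ with $s_j=0$ has $\ell_j=r_j=0$. Suppose $\kappa_j\ge18$. Replacing $S$ by $\rho S$ in~\eqref{eq:A} gives $A=(I-\rho S)/4$. For data on level $0$, the solution is geometric with any prescribed ratio $\rho<1$. The same proof then shows that no finite number of products suffices in all dimensions.
\end{remark}

\section{Consequences}\label{sec:examples}

In this section, statements about lower bounds assume $\kappa_j\ge18$.

\subsection{Effect of different shapes}

Table~\ref{tab:two} evaluates~\eqref{eq:N} for the four pairs of shapes considered in~\cite{MNR,Cas}.

\begin{table}[h]
\caption{The pair $(N_1,N_2)$ for two factors. For $\alpha>0$, an entry larger than $1/\alpha$ is replaced by $1/\alpha$.}\label{tab:two}
\centering
\begin{tabular}{|c|c|c|}\hline
 & $\tU_2$ wide & $\tU_2$ tall\\\hline
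$\tU_1$ tall & $(\kappa_1,\ \kappa_2)$ & $(\kappa_1,\ \kappa_1\kappa_2)$\\\hline
$\tU_1$ wide & $(\kappa_1\kappa_2,\ \kappa_2)$ & $(1/\alpha,\ 1/\alpha)$\\\hline
\end{tabular}
\end{table}

For $\alpha=0$, the earlier interlaced methods cover the upper left cell. They cover the upper right cell only when the inner system is consistent. FacBAK covers all four cells, the lower right one for $\alpha>0$, and it keeps the additive cost of the upper left cell for every $\alpha$. In the other three cells no algorithm has an additive cost for every $\alpha$. The shape restrictions in~\cite{MNR,Cas} thus reflect a real difference in the difficulty of the problems.

\subsection{Effect of the number of factors}

Let $\kappa_j=\kappa$ for all $j$. If all the factors are square, then $\beta=\max\{\alpha,\kappa^{-d}\}$ and
\[
N_j=\min\big\{1/\beta,\ \kappa^j,\ \kappa^{d+1-j},\ \beta\kappa^{d+1}\big\}.
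\]
Without regularization, every $N_j$ equals $\kappa$. For $\alpha=\kappa^{-(d+1)/2}$ the middle factor has $N_j=\kappa^{\lceil d/2\rceil}$, and no value of $\alpha$ is worse. So regularization, which improves the conditioning of the problem, can make it exponentially more expensive in $d$. The effect first appears with three factors.

If the last factor is tall, the others are tall or square, and $\alpha=0$, then $N_j=\kappa^j$. The last factor then costs as much as an unfactored matrix of condition number $\kappa^d$.

\subsection{Applications to Deblurring}

The deblurring example in~\cite{Cas} composes periodic convolutions, which commute. The exponential cost of regularization does not occur for such factors.

\begin{proposition}
Suppose the factors are square and the matrices $\bcirc(\tU_j)$ are normal and commute. Then, for every $\alpha\in[0,1]$, relative error $\eps\le1/3$ can be reached with $O(\kappa_j\log^3(dK/\eps))$ products with each $\tU_j$.
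\end{proposition}

\begin{proof}
We use Bernstein's theorem~\cite[Theorem~8.2]{Tre}. If a function is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $\varrho>1$ around an interval, then it has a polynomial approximation of degree $n$ on the interval with error at most $2M\varrho^{-n}/(\varrho-1)$.

The factors are simultaneously unitarily diagonalizable. Hence $x^\ddagger=\psi(G)A^*y$, where
\[
G=\sum_j\log(U_j^*U_j),\qquad \psi(u)=\frac1{e^u+\alpha^2}.
\]
Approximate the logarithm on $[\kappa_j^{-2},1]$ to within $\eps/(12dK^2)$. The ellipse through $\kappa_j^{-2}/2$ shows that degree $O(\kappa_j\log(dK/\eps))$ suffices. This gives a self-adjoint $\widetilde G$ that commutes with $G$ and satisfies $\|\widetilde G-G\|\le\eps/(12K^2)$. Both spectra lie in $[-2\log K-1,1]$, where $|\psi'|\le3K^2$.

Moreover, $|\psi(u)|\le14K^2$ when $|\operatorname{Im}u|\le1$ and $\operatorname{Re}u\ge-2\log K-2$. So a polynomial $q$ of degree $O(\log^2(K/\eps))$ approximates $\psi$ on the interval to within $\eps/4$. Then $\|q(\widetilde G)-\psi(G)\|\le\eps/2$. Since $\|A^*y\|\le2\|x^\ddagger\|$, the vector $q(\widetilde G)A^*y$ has relative error at most $\eps$.
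\end{proof}

\section{Conclusion}

Formula~\eqref{eq:N} gives the worst-case cost of each factor in a factorized least-squares problem, up to a factor $O(d)$ at high accuracy. A single interlaced Kaczmarz method attains all these costs together. We do not know whether the factor $O(d)$ can be removed. Our lower bounds concern high dimensions, where a factor cannot be learned from the available products, and they exclude the range $\kappa_j<18$. The optimal number of steps when individual rows have small norm, and the behavior of FacBAK in finite precision, also remain open.

\end{document}
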